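# Compensated adaptive precision Cholesky factors of diagonally dominant matrices: log log *n* bits per entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive precision incomplete factorizations select a storage format for each entry so as to control the backward error. A guarantee on the preconditioned spectrum derived in this way requires more bits as the condition number grows. We ask how many bits are really needed. We answer this for symmetric positive definite, diagonally dominant matrices of order $n$, counting storage errors only.

We round the off-diagonal entries of a finished complete or incomplete Cholesky factor $L$ with unit roundoff $\tau$, and compensate on the diagonal. The result satisfies $\|L^{-1}\widehat L-I\|_2=O(\tau\log n)$ for every condition number, ordering, and dropping rule. For $n\le10^9$, bfloat16 off-diagonal entries with one scale per column increase the preconditioned condition number by a factor less than $1.44$. Stochastic rounding improves the bound to $O(\tau\sqrt{\log n})$ with high probability.

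We also prove a matching lower bound. For a prescribed ordering and factors within the Cholesky pattern, reaching a fixed condition number $K>1$ takes $\frac12\log_2\log_2n+O_K(1)$ significand bits in the worst case. Even if every entry has its own precision, the worst-case average remains of order $\log\log n$.

**Key words.** incomplete factorizations, preconditioning, adaptive precision, diagonal dominance, stochastic rounding, rounding error analysis

## 1. Introduction

We consider sparse linear systems $Ax=b$ with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD), solved by the conjugate gradient method with an incomplete Cholesky (IC) preconditioner $LL^T$. Each iteration reads $L$ twice, so short storage formats are attractive. They are useful as long as the rounded factor $\widehat L$ preconditions about as well as $L$.

Lister, Mary, and Scott [12] recently proposed choosing the format of each entry from its magnitude, and proved that the backward error is of the order of a prescribed tolerance. Converting this into a bound on the preconditioned eigenvalues costs a factor $\|A^{-1}\|$. The resulting guarantee asks for about $\log_2\kappa(A)$ bits in the large entries, although their experiments often succeed with far fewer. Scott and Tůma [18] bound the effect of rounding on the preconditioned eigenvalues in terms of Skeel condition numbers of the factor. For the complete factorization, backward errors are analyzed under adaptive precision in [9] and under stochastic rounding in [21].

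In this article, we ask *how many bits an entry of the factor needs if the aim is to preserve the preconditioned spectrum*. We treat SPD matrices with $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$, which we call SDD. The off-diagonal entries may have either sign. For this class, the answer does not involve any condition number.

- If a finished IC factor is rounded with diagonal compensation, then $\log_2\log_2n+O(1)$ significand bits preserve every preconditioned eigenvalue to a fixed relative accuracy. The same number of exponent bits suffices (Theorem 2.3 and Corollary 2.4).
- With stochastic rounding, $\frac12\log_2\log_2n+O(1)$ significand bits suffice with high probability (Theorem 3.1).
- For a prescribed ordering and factors within the Cholesky pattern, this last number is optimal in the worst case, however the entries are chosen. Adaptive precision cannot reduce the order of the average (Theorem 4.1).

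To our knowledge, these are the first bounds on the rounding of Cholesky factors that are both free of condition numbers and logarithmic in $n$.

Several ingredients are known. Diagonal compensation is the idea behind modified IC [8], where it is applied to the Schur complements. Describing a matrix by its off-diagonal entries and its margins of dominance underlies the accurate algorithms and perturbation theory of [1, 4, 5]. There the constants for inverses and triangular factors grow polynomially with $n$. We also use Gremban's doubling [6] and the comparison arguments of [13, 15]. Our main inequality combines truncation at level sets [14] with the Rademacher–Menshov argument, in the form of a factorization of the triangular matrix of ones [2, 10]. Its closest relative is the localization of electrical flows [16], sharpened in [7]. That result concerns a different matrix, and the elimination order in [16] is chosen to suit the test vector, whereas ours is given in advance.

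Section 2 presents the algorithm and its analysis. Section 3 adds stochastic rounding and scaling, section 4 proves the lower bounds, and section 5 concludes.

We write $\|\cdot\|$ for the 2-norm, $\kappa$ for the associated condition number, $\preceq$ for the semidefinite order, and $s_+=\max(s,0)$. A *Laplacian* is a symmetric matrix $B$ with nonpositive off-diagonal entries and $B\mathbf 1=0$, so that $y^TBy=\sum_{u<v}|b_{uv}|(y_u-y_v)^2$.

### 1.1. Setting

An *IC factor* of $A$ is a lower triangular $L$ with positive diagonal that is obtained, together with a strictly lower triangular $R$, from

$$
\ell_{kk}^2=a_{kk}-\sum_{j<k}\ell_{kj}^2,\qquad
f_{ik}\ell_{kk}=a_{ik}-\sum_{j<k}(\ell_{ij}\ell_{kj}+\ell_{ij}r_{kj}+r_{ij}\ell_{kj})\quad(i>k).
\tag{1.1}
$$

Here $(\ell_{ik},r_{ik})$ is set to $(f_{ik},0)$, $(0,f_{ik})$, or $(0,0)$ by an arbitrary rule. This includes the complete, level-based, and threshold-based factorizations. It also includes the memory-limited ones with a temporary second factor $R$ [17, 19].

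A *$t$-bit number* is $m2^e$ with integers $m,e$ and $|m|<2^t$. The unit roundoff is $\tau=2^{-t}$, and rounding to nearest gives $\mathrm{fl}_\tau(s)=s(1+\delta)$ with $|\delta|\le\tau$. For bfloat16, $t=8$. Following [12], dropping is regarded as a format with $\tau=1$.

We analyze storage errors only: arithmetic in the compute precision is treated as exact. Bit counts exclude the integer indices.

## 2. Compensated adaptive precision storage

### 2.1. Algorithm

**Algorithm 2.1** (compensated adaptive precision rounding).

*Input:* an IC factor $L$, precisions $\tau_1<\dots<\tau_p\le1$, and a threshold $\varepsilon\ge0$. *Output:* $\widehat L$.

For $k=1:n$:

1. For each $i>k$, let $\tau$ be the largest $\tau_q$ with $\tau_q|\ell_{ik}|\le\varepsilon\ell_{kk}$, or $\tau_1$ if there is none. Set $\widehat\ell_{ik}=\mathrm{fl}_\tau(\ell_{ik})$.
2. Set $\widehat\ell_{kk}=\ell_{kk}+\sum_{i>k}\big(|\widehat\ell_{ik}|-|\ell_{ik}|\big)$ in the compute precision.

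Step 1 is the criterion of [12], taken relative to the pivot, except that no entry is promoted beyond $\tau_1$, which may be a very low precision. There are two further differences: the diagonal is compensated, and rounded entries are never fed back into (1.1). Section 2.3 shows that both matter.

### 2.2. Analysis

Write $\widehat\ell_{ik}=\ell_{ik}(1+\delta_{ik})$ with $|\delta_{ik}|\le1$. Step 2 gives

$$
\big((\widehat L-L)^Tx\big)_k=\sum_{i>k}\delta_{ik}w_{ik},\qquad w_{ik}=w_{ik}(x)=|\ell_{ik}|x_k+\ell_{ik}x_i .
\tag{2.1}
$$

When $\ell_{ik}<0$, $w_{ik}$ is a multiple of $x_k-x_i$, so the error sees only differences of $x$. Rounding can still destroy cancellation among these differences. The next lemma shows that at most a logarithmic factor is at stake. Define

$$
\omega_N=1+\frac{1+\ln N}{\pi}.
$$

**Lemma 2.1.** *Let $B=GG^T$ be a Laplacian of order $N\ge2$, where $G$ is square with nonpositive off-diagonal entries. For all $y\in\mathbb R^N$,*

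$$
\sum_k\Big(\sum_i|g_{ik}|(y_i-y_k)_+\Big)^2\le\omega_N^2\,y^TBy,
\tag{2.2}
$$

$$
\sum_{k,i}g_{ik}^2(y_i-y_k)_+^2\le32\log_2N\;y^TBy.
\tag{2.3}
$$

*Proof.* Since $B\mathbf 1=0$, we have $G^T\mathbf 1=0$, and hence

$$
-(G^Tz)_k=\sum_i|g_{ik}|(z_i-z_k)\quad\text{for all }z.
\tag{2.4}
$$

For an interval $J=[\alpha,\beta]$, let $y^J_i=\min(\max(y_i,\alpha),\beta)$. For any family of intervals with disjoint interiors,

$$
\sum_J|y^J_u-y^J_v|\le|y_u-y_v|.
\tag{2.5}
$$

We first prove (2.2). Let $s_1\le\dots\le s_N$ be the sorted entries of $y$, and put $y^{(q)}=y^{[s_q,s_{q+1}]}$ for $1\le q<N$. If $y_k=s_r$, then $\sum_{q\ge r}y^{(q)}$ differs from $(y-y_k\mathbf 1)_+$ by a constant vector. By (2.4), the inner sum in (2.2) equals

$$
U_k=-\sum_{q\ge r}(G^Ty^{(q)})_k.
$$

Let $c_j=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Squaring the series gives $\sum_{m=r}^qc_{m-r}c_{q-m}=1$ for $q\ge r$. Also, $c_j^2\le1/(\pi j)$ for $j\ge1$, so $\sum_{j<N}c_j^2\le\omega_N$. With $z^{(m)}=\sum_{q\ge m}c_{q-m}y^{(q)}$, we obtain

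$$
U_k^2=\Big(\sum_{m\ge r}c_{m-r}(G^Tz^{(m)})_k\Big)^2\le\omega_N\sum_{m=1}^{N-1}(G^Tz^{(m)})_k^2 .
$$

The right-hand side no longer involves $r$. Summing over $k$ gives

$$
\sum_kU_k^2\le\omega_N\sum_{u<v}|b_{uv}|\sum_m\big(z^{(m)}_u-z^{(m)}_v\big)^2 .
$$

By the triangle inequality and (2.5),

$$
\Big(\sum_m\big(z^{(m)}_u-z^{(m)}_v\big)^2\Big)^{1/2}
\le\sum_q\big|y^{(q)}_u-y^{(q)}_v\big|\Big(\sum_{m\le q}c_{q-m}^2\Big)^{1/2}
\le\omega_N^{1/2}|y_u-y_v|.
$$

This proves (2.2).

For (2.3), note that if $J=[\alpha,\beta]$ and $y_k\le\alpha$, then all terms of (2.4) are nonnegative for $z=y^J$. Those with $y_i\ge\beta$ equal $|g_{ik}||J|$. Therefore

$$
|J|^2\sum_{k,i:\;y_k\le\alpha,\ \beta\le y_i}g_{ik}^2\le\|G^Ty^J\|^2=(y^J)^TBy^J .
\tag{2.6}
$$

We apply this to intervals constructed in generations. Start with the set $V$ of distinct values of $y$. If $|V|\ge2$, choose a median $\mu\in V$, and take all intervals

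$$
[\mu+2^{s-1},\mu+2^s]\quad\text{and}\quad[\mu-2^s,\mu-2^{s-1}],\qquad s\in\mathbb Z,
$$

that lie in $[\min V,\max V]$. The next generation treats the values below $\mu$ and those above $\mu$ separately in the same way. There are at most $\log_2N$ generations, and the intervals of one generation have disjoint interiors. By (2.5), the right-hand sides of (2.6) sum to at most $\log_2N\;y^TBy$.

Given $y_k<y_i$, the last set containing both values has its median $\mu$ in $[y_k,y_i]$. Each of $[y_k,\mu]$ and $[\mu,y_i]$ that is not a point contains a selected interval of at least a quarter of its length. Hence the coefficient of $g_{ik}^2$ in the sum of the left-hand sides of (2.6) is at least

$$
\frac{(\mu-y_k)^2+(y_i-\mu)^2}{16}\ge\frac{(y_i-y_k)^2}{32}.\qquad\square
$$

We now transfer these inequalities to incomplete factors with arbitrary signs. In the rest of sections 2 and 3, $N=2n+1$, and sums over $i$ run over the off-diagonal nonzeros of column $k$.

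**Lemma 2.2.** *Let $L$ be an IC factor of an SDD matrix $A$. Then $A\preceq2LL^T$ and $\sum_i|\ell_{ik}|\le\ell_{kk}$. Moreover, for all $x$,*

$$
\sum_k\Big(\sum_i|w_{ik}|\Big)^2\le4\omega_N^2\,x^TAx,
\tag{2.7}
$$

$$
\sum_{k,i}w_{ik}^2\le64\log_2N\;x^TAx,
\tag{2.8}
$$

$$
\ell_{kk}\sum_i\frac{w_{ik}^2}{|\ell_{ik}|}\le2\,x^TAx\quad\text{for each }k.
\tag{2.9}
$$

*Proof.* Let $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For a matrix $X$ of order $n$, form $\widetilde X$ of order $2n$ as follows. Replace a diagonal entry $\xi$ by $\xi I_2$. Replace an off-diagonal entry $\xi$ by $-|\xi|I_2$ if $\xi\le0$, and by $-|\xi|S$ otherwise. For $\tilde x=(x_1,-x_1,\dots,x_n,-x_n)^T$ we have $\widetilde X\tilde x=\widetilde{Xx}$. The matrix $\widetilde A$ is symmetric and diagonally dominant, hence positive semidefinite.

We claim that

$$
Z=\widetilde L\widetilde L^T+\widetilde L\widetilde R^T+\widetilde R\widetilde L^T-\widetilde A
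$$

is entrywise nonnegative. Its diagonal blocks vanish by (1.1) and $\ell_{kj}r_{kj}=0$. For $i>k$, its $(i,k)$ block is

$$
\alpha I_2+\beta S+\ell_{kk}(\widetilde L_{ik}+\widetilde R_{ik}),\qquad\alpha,\beta\ge0,
$$

where $\alpha I_2+\beta S$ collects $-\widetilde A_{ik}$ and the products from block columns $j<k$. Applying this part to $(1,-1)^T$ and using (1.1) gives $\alpha-\beta=-f_{ik}\ell_{kk}$. The block is thus $\alpha I_2+\beta S$ if $f_{ik}$ is dropped, and $\min(\alpha,\beta)(I_2+S)$ otherwise. This proves the claim.

Since $\widetilde L^{-1}\ge0$ and $\widetilde R\le0$ entrywise, we have $\widetilde L^{-1}\widetilde A\widetilde L^{-T}=I-H$ with $H$ symmetric and entrywise nonnegative. Semidefiniteness gives $\lambda_{\max}(H)\le1$, and the Perron–Frobenius theorem gives $\|H\|\le1$. Hence $\widetilde A\preceq2\widetilde L\widetilde L^T$. Evaluating at $\tilde x$ yields $A\preceq2LL^T$.

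Next, border $\widetilde A$ by a last row and column to obtain a Laplacian $B$ of order $N$. Schur complements of Laplacians are Laplacians, and a zero pivot comes with a zero column. So $B=GG^T$ with $G$ lower triangular, $g_{vv}\ge0$, and $g_{uv}\le0$ for $u>v$. Put $F=\widetilde L+\widetilde R$. The properties of $Z$ give, for indices up to $2n$ with $u>v$,

$$
F_{vv}^2\ge b_{vv}-\sum_{j<v}F_{vj}^2,\qquad
|F_{uv}|F_{vv}\le|b_{uv}|+\sum_{j<v}|F_{uj}||F_{vj}|.
$$

The matrix $G$ satisfies both relations with equality. Since $F_{vv}>0$, induction on $v$ gives

$$
F_{vv}\ge g_{vv},\qquad|F_{uv}|F_{vv}\le|g_{uv}|g_{vv},\qquad|F_{uv}|\le|g_{uv}|.
\tag{2.10}
$$

In particular, for $v=2k$ we have $\sum_i|\ell_{ik}|\le\sum_{u>v}|g_{uv}|=g_{vv}\le\ell_{kk}$.

Take $y=(\tilde x^T,0)^T$, so that $y^TBy=2x^TAx$. Each off-diagonal nonzero $\ell_{ik}$ produces one entry of $\widetilde L$ in column $2k-1$ and one in column $2k$. For these entries, $|\widetilde L_{uv}|(y_u-y_v)$ equals $-w_{ik}$ and $w_{ik}$, respectively. Thus (2.8) follows from (2.3) and (2.10). Likewise, (2.7) follows from (2.2), (2.10), and

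$$
\Big(\sum_i|w_{ik}|\Big)^2\le2\Big(\sum_i(w_{ik})_+\Big)^2+2\Big(\sum_i(-w_{ik})_+\Big)^2.
$$

Finally, the Schur complement of $B$ on the indices $v,\dots,N$, padded with zeros, is a Laplacian bounded above by $B$. Its edges at $v$ have weights $g_{vv}|g_{uv}|$. Hence $g_{vv}\sum_u|g_{uv}|(y_u-y_v)^2\le y^TBy$, and (2.10) gives (2.9). $\square$

**Theorem 2.3.** *Let $L$ be an IC factor of an SDD matrix of order $n$, with $\nu$ off-diagonal nonzeros. Algorithm 2.1 returns $\widehat L$ with*

$$
\|L^{-1}\widehat L-I\|\le\eta:=2\sqrt2\,\omega_{2n+1}\,\tau_1+2\sqrt{\nu\varepsilon}.
\tag{2.11}
$$

*For the complete factor, $\eta$ can be divided by $\sqrt2$. If $\eta<1$, the ordered eigenvalues satisfy*

$$
(1+\eta)^{-2}\le\frac{\lambda_j(\widehat L^{-1}A\widehat L^{-T})}{\lambda_j(L^{-1}AL^{-T})}\le(1-\eta)^{-2},\qquad j=1:n.
\tag{2.12}
$$

*Proof.* Split (2.1) according to whether an entry is stored in precision $\tau_1$. By (2.7), those that are contribute a vector of norm at most $2\omega_N\tau_1(x^TAx)^{1/2}$.

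The remaining entries satisfy $\delta_{ik}^2|\ell_{ik}|\le\varepsilon\ell_{kk}$. If column $k$ contains $\nu_k$ of them, then summing over these entries and using (2.9) gives

$$
\Big(\sum\delta_{ik}w_{ik}\Big)^2\le\Big(\sum\delta_{ik}^2|\ell_{ik}|\Big)\Big(\sum\frac{w_{ik}^2}{|\ell_{ik}|}\Big)\le2\nu_k\varepsilon\,x^TAx .
$$

Therefore

$$
\|(\widehat L-L)^Tx\|\le\big(2\omega_N\tau_1+\sqrt{2\nu\varepsilon}\big)(x^TAx)^{1/2}.
$$

Now use $x^TAx\le2\|L^Tx\|^2$, or $x^TAx=\|L^Tx\|^2$ for the complete factor. This proves (2.11). For $\eta<1$ it follows that $(1-\eta)^2LL^T\preceq\widehat L\widehat L^T\preceq(1+\eta)^2LL^T$, and the minimax theorem gives (2.12). $\square$

The second term in (2.11) also limits the exponent range, a question left for future work in [12].

**Corollary 2.4.** *Fix $0<\eta<1$. Every IC factor of an SDD matrix has an approximation satisfying (2.12) in which each off-diagonal entry has $\log_2\log_2n+O_\eta(1)$ significand bits and $\log_2\log_2n+O_\eta(1)$ exponent bits. In addition, each column holds its diagonal entry and one reference exponent.*

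*Proof.* Take $\varepsilon=\eta^2/(16n^2)$, $\tau_2=1$, and $\tau_1=2^{-t}$ with $t=\lceil\log_2(4\sqrt2\,\omega_N/\eta)\rceil$. Each term in (2.11) is then at most $\eta/2$. The retained entries satisfy $\varepsilon<|\ell_{ik}|/\ell_{kk}\le1$. Their exponents relative to that of $\ell_{kk}$ therefore take $O(\log(n/\eta))$ values. $\square$

*Remark 2.5.* The diagonal need not be stored in high precision either. The margin $s_k=\ell_{kk}-\sum_i|\ell_{ik}|$ satisfies $s_kx_k=(L^Tx)_k-\sum_iw_{ik}$. We may store $\mathrm{fl}_{\tau_1}(s_k)$ and rebuild $\widehat\ell_{kk}=\mathrm{fl}_{\tau_1}(s_k)+\sum_i|\widehat\ell_{ik}|$ in the compute precision during each solve. By Lemma 2.2, this adds at most $(1+2\sqrt2\,\omega_N)\tau_1$ to $\eta$.

*Remark 2.6.* Suppose that every column has at most $c$ off-diagonal nonzeros, as in a memory-limited factorization. By (2.8) and the Cauchy–Schwarz inequality, $\omega_N$ in (2.11) can then be replaced by $4\sqrt{c\log_2N}$.

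*Remark 2.7.* Avoiding feedback has a cost in temporary storage. A left-looking code must keep the unrounded $\ell_{ik}$ until step $i$. A right-looking code can round a column as soon as its update has been applied.

### 2.3. Examples

**Storage in bfloat16.** Let $n\le10^9$, $\tau_1=2^{-8}$, $\tau_2=1$, and $\varepsilon=2^{-100}$. After each column is scaled by a power of two, all retained entries lie in the bfloat16 range. We have $\omega_N<8.14$ and $\eta<0.09$. Rounding thus increases the preconditioned condition number by a factor of at most $(1.09/0.91)^2<1.44$. For the complete factor, $\kappa(\widehat L^{-1}A\widehat L^{-T})<1.3$, whatever the value of $\kappa(A)$.

**Rounding without compensation.** Let $\alpha>\beta>0$, $s^2=\beta(\alpha-\beta)$, and

$$
L=\begin{pmatrix}\alpha&0\\-\beta&s\end{pmatrix}.
$$

Then $A=LL^T$ is SDD. Rounding each entry to nearest gives $(L^{-1}\widehat L)_{21}=(\beta\widehat\alpha/\alpha-\widehat\beta)/s$. Let $\alpha$ and $\beta$ approach a rounding midpoint from opposite sides. This entry tends to infinity while $\det(L^{-1}\widehat L)$ stays bounded. Plain rounding therefore allows an unbounded preconditioned condition number already for $n=2$.

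**Rounding with feedback.** Let $\tau=2^{-t}$, $n\ge3$, and define the SDD matrix $A$ by

$$
x^TAx=\tau(x_1-x_n)^2+\sum_{k=1}^{n-2}(x_k-x_{k+1})^2+x_{n-1}^2 .
$$

Suppose that each column is computed from the rounded earlier columns:

$$
\widehat\ell_{ik}=\mathrm{fl}_\tau\Big(\Big(a_{ik}-\sum_{j<k}\widehat\ell_{ij}\widehat\ell_{kj}\Big)\Big/d_k\Big),\qquad1\le d_k\le\sqrt{1+\tau}.
$$

Since $1-\tau/2<1/d_k\le1$, we have $\mathrm{fl}_\tau(1/d_k)=1$. By induction, $\widehat\ell_{k+1,k}=-1$ for $k\le n-2$, and $\widehat\ell_{nk}=-\tau$ for $k\le n-1$. The fill in the last row never decays.

The IC algorithm of [12, section 5], with all entries assigned to this one format, has $d_k=1$. Its last pivot is $\tau-(n-1)\tau^2$, so it breaks down once $n>2^t$. Forming the pivots from row sums as in [5] gives $d_k^2=1+\tau$ and avoids the breakdown. However, for any positive diagonal with $\widehat\ell_{11}\le1+\tau$, including the compensated one, the Rayleigh quotients at $e_n$ and $e_1$ give

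$$
\kappa(\widehat L^{-1}A\widehat L^{-T})\ge\frac{(n-1)\tau}{1+\tau}.
$$

Both schemes thus need at least $\log_2n-O(1)$ bits in the worst case, exponentially more than Algorithm 2.1.

## 3. Incorporating stochastic rounding and scaling

### 3.1. Stochastic rounding

Stochastic rounding to $t$ bits satisfies $\mathbb E\,\delta=0$ and $|\delta|\le2\tau$. It often replaces the constant in an error bound by its square root [3]. This also happens here, even though the constant is already logarithmic.

**Theorem 3.1.** *In Theorem 2.3, let the entries assigned to precision $\tau_1=2^{-t}$, $t\ge1$, be rounded stochastically and independently. With probability at least $1-N^{-16}$, where $N=2n+1$,*

$$
\|L^{-1}\widehat L-I\|\le32\,\tau_1\sqrt{\log_2N}+2\sqrt{\nu\varepsilon}.
$$

*Proof.* The entries in the other precisions are treated as before. For the entries in precision $\tau_1$, define independent random vectors $z_k$ by

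$$
z_k^Tv=\sum_i\delta_{ik}\,w_{ik}(A^{-1/2}v).
$$

The Cauchy–Schwarz inequality, (2.9), and $\sum_i|\ell_{ik}|\le\ell_{kk}$ give $\|z_k\|^2\le\rho:=8\tau_1^2$. Since the $\delta_{ik}$ are independent with mean zero, (2.8) gives

$$
\sum_k\mathbb E\,z_kz_k^T\preceq\mu I,\qquad\mu:=256\,\tau_1^2\log_2N.
$$

We use the matrix Chernoff inequality [20, Theorem 1.1]. If independent matrices of order $n$ satisfy $0\preceq X_k\preceq\rho I$ and $\lambda_{\max}(\sum\mathbb EX_k)=\mu$, then

$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum X_k\Big)\ge2\mu\Big\}\le n(e/4)^{\mu/\rho}.
$$

Appending deterministic summands shows that $\mu$ may be any upper bound. Here $\mu/\rho=32\log_2N$, so the probability is at most $nN^{-17}\le N^{-16}$. Outside this event, these entries contribute to (2.1) a vector of squared norm at most $2\mu\,x^TAx\le4\mu\|L^Tx\|^2$. $\square$

Because of its larger constant, Theorem 3.1 improves on Theorem 2.3 only asymptotically. Its role is to identify the optimal number of bits.

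### 3.2. Scaling

Suppose that $VAV$ is SDD for a known $V=\operatorname{diag}(v_i)$ with $v_i>0$. Such a $V$ exists precisely when the SPD matrix $A$ is an H-matrix. This includes all Stieltjes matrices and all symmetrically prescaled SDD matrices.

If $L$ is an IC factor of $A$, then $VL$ is an IC factor of $VAV$. Row scaling changes neither the $\delta_{ik}$ nor $L^{-1}\widehat L$. Theorems 2.3 and 3.1 therefore remain valid if the two steps of Algorithm 2.1 use

$$
\tau_qv_i|\ell_{ik}|\le\varepsilon v_k\ell_{kk},\qquad
\widehat\ell_{kk}=\ell_{kk}+\sum_{i>k}\big(|\widehat\ell_{ik}|-|\ell_{ik}|\big)\frac{v_i}{v_k}.
$$

## 4. Lower bounds

### 4.1. Arbitrary entries and precisions

One might hope to reach a bounded number of bits by optimizing the entries instead of rounding them, or by giving high precision to a few of them. We now show that neither is possible.

Call a column *$t$-bit* if its off-diagonal part is a real multiple of a vector of $t$-bit numbers. The diagonal entry and the column scale are thus free, and entries may be dropped.

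**Theorem 4.1.** *Let $K\ge1$, and let the integers $n,t$ satisfy*

$$
1\le t\le\tfrac12\log_2\log_2n-\tfrac32\log_2K-12 .
$$

*There is an SDD matrix $A$ of order $n$, whose Cholesky factor $L$ has at most three off-diagonal nonzeros per column, with the following property. If $\widehat L$ is nonsingular, its pattern is contained in that of $L$, and $\kappa(\widehat L^{-1}A\widehat L^{-T})\le K$, then at least $n/(1152K)$ columns of $\widehat L$ are not $t$-bit.*

*Proof.* We build a tree in which the same unrepresentable ratio occurs at many scales, so that the errors from all scales add up on one test vector. Put

$$
\Lambda=9K,\qquad h=\lceil2\cdot72^2\Lambda^34^t\rceil,\qquad\xi=2^{-t-1},\qquad\theta=\frac1{2+\xi}\ge\frac49.
$$

*Step 1: the ratio.* For $t$-bit numbers $\beta,\gamma$ we claim that

$$
|\theta\beta-(1-\theta)\gamma|=\theta\,|\beta-(1+\xi)\gamma|\ge2^{-t}|\beta+\gamma|/9.
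\tag{4.1}
$$

This is clear if $\beta\gamma\le0$, so assume that both are positive. If $\beta\le\gamma$, then $|\beta-(1+\xi)\gamma|\ge\xi\gamma$. If $\beta>\gamma$, the spacing of $t$-bit numbers gives $\beta-\gamma\ge2\xi\beta$, so $\beta-(1+\xi)\gamma\ge\xi\beta$. In both cases we obtain at least $\xi(\beta+\gamma)/2$, which proves (4.1). The inequality is preserved under a common real scaling.

*Step 2: the matrix.* Start from $[0,1]$, which is generation $0$. Cut each interval $J=[a,b]$ of generations $0,\dots,h-1$ at $a+\theta|J|$ to form the next generation. The points $0$, $1$, and all cut points form a path, in which each edge has resistance (reciprocal weight) equal to its length.

To the cut point $v_0$ of $J$, attach a path $v_0,v_1,\dots,v_m$ with $m=m_J=\lceil3^h|J|\rceil$ edges, each of weight $m/(\Lambda|J|)$. We call this the *tooth* of $J$. Order the teeth by decreasing generation and each tooth from $v_0$ to $v_m$, and put the points $0$ and $1$ last.

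The resulting tree has $n_0\le h3^h+2^{h+1}\le2h3^h$ vertices. Let $B$ be its Laplacian, and set

$$
A_0=B+\frac{e_{n_0}e_{n_0}^T}{4K(1+\Lambda)}.
$$

When elimination reaches the tooth of $J=[a,b]$, the interiors of both subintervals and their teeth have been eliminated. By the series law, $v_0$ is then joined to $a$ and $b$ by resistances $\theta|J|$ and $(1-\theta)|J|$. Hence column $v_j$ of the Cholesky factor has off-diagonal entries only in rows $a$, $b$, and, for $j<m$, $v_{j+1}$.

*Step 3: normalization.* Let $\widehat L$ satisfy the hypotheses for $A_0$, scaled so that $A_0\preceq\widehat L\widehat L^T\preceq KA_0$. Put $s=\widehat L^T\mathbf 1$ and $T=2(\widehat L-\operatorname{diag}s)$. Then $T^T\mathbf 1=0$, and $T$ has the same $t$-bit columns as $\widehat L$.

We have $\|s\|^2\le1/(4(1+\Lambda))$. Every vertex is within resistance $1+\Lambda$ of the last one. So if $x_{n_0}=0$, then $\|x\|_\infty^2\le(1+\Lambda)x^TBx$, and thus $\|\operatorname{diag}(s)x\|^2\le x^TBx/4$. The triangle inequality and $(2\sqrt K+1)^2\le\Lambda$ give

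$$
x^TBx\le\|T^Tx\|^2\le\Lambda\,x^TBx .
\tag{4.2}
$$

Adding a constant to $x$ changes no term, so (4.2) holds for all $x$. The last column of $T$ is zero. By (4.2), its leading block of order $n_0-1$ is nonsingular, so all its other diagonal entries are nonzero.

*Step 4: one tooth.* Fix $J=[a,b]$. Let column $v_j$ of $T$ have diagonal entry $d_j$ and entries $\beta_j,\gamma_j$ in rows $a,b$, and put $\sigma_j=\beta_j+\gamma_j$. For $j<m$, its entry in row $v_{j+1}$ is $-d_j-\sigma_j$.

In (4.2), set all variables after the tooth to zero and minimize each term over the variables before it. Writing $x_j$ for the value at $v_j$, we obtain $Q\le P\le\Lambda Q$, where

$$
Q(x)=\frac{x_0^2}{\theta(1-\theta)|J|}+\frac m{\Lambda|J|}\sum_{j<m}(x_j-x_{j+1})^2,
$$

$$
P(x)=\sum_{j<m}\big(d_j(x_j-x_{j+1})-\sigma_jx_{j+1}\big)^2+d_m^2x_m^2 .
$$

For $j<m$, take $x_j=1$, set the later values to zero, and choose the earlier ones to annihilate the earlier terms of $P$. Then $P\ge Q$ gives

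$$
d_j^2\ge m/(\Lambda|J|).
\tag{4.3}
$$

Now define $x$ by $x_m=1$ and

$$
d_j(x_j-x_{j+1})=\sigma_jx_{j+1},\qquad j<m.
\tag{4.4}
$$

This vector minimizes $P$ subject to $x_m=1$. Comparing it with the vector $(j/m)_j$ gives $Q(x)\le P(x)\le1/|J|$. Consequently,

$$
|x_0|\le\tfrac12,\qquad\sum_{j<m}(x_j-x_{j+1})^2\le\frac\Lambda m,\qquad|x_j|\le1+\sqrt\Lambda\le2\sqrt\Lambda .
$$

Call the tooth *cheap* if at most $m/(16\Lambda)$ of its columns are not $t$-bit. The sum $\sum_{j<m}|x_j-x_{j+1}|$ is at least $1/2$. In a cheap tooth, the columns that are not $t$-bit contribute at most $1/4$ to it, by the Cauchy–Schwarz inequality. So the set $\mathcal C$ of $t$-bit columns with $j<m$ satisfies $\sum_{j\in\mathcal C}(x_j-x_{j+1})^2\ge1/(16m)$. With (4.3) and (4.4), this gives

$$
\sum_{j\in\mathcal C}\sigma_j^2\ge\frac1{64\Lambda^2|J|}.
\tag{4.5}
$$

*Step 5: summing over scales.* Let $u$ equal the coordinate in $[0,1]$ along the main path and be constant on each tooth. Then $u^TBu=1$ and

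$$
(T^Tu)_{v_j}=|J|\big((1-\theta)\gamma_j-\theta\beta_j\big).
$$

By (4.1) and (4.5), a cheap tooth contributes at least $|J|/(72^2\Lambda^24^t)$ to $\|T^Tu\|^2$, which is at most $\Lambda$. The intervals with cheap teeth therefore have total length at most $72^2\Lambda^34^t\le h/2$.

The intervals of all the teeth have total length $h$. Since $m_J\ge3^h|J|$, the teeth that are not cheap contain at least

$$
\frac{3^h}{16\Lambda}\cdot\frac h2\ge\frac{n_0}{576K}
$$

columns that are not $t$-bit.

Finally, $h\le2^{23}K^34^t$, so the hypothesis on $t$ gives $n_0\le2h3^h\le4^h\le n$. Let $A$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $A_0$ and an identity matrix. Any admissible $\widehat L$ is block diagonal, and the argument applies to each copy. The copies cover at least $n/2$ indices, which completes the proof. $\square$

**Corollary 4.2.** *Fix $K>1$. Let $t_K(n)$ be the least $t$ for which every SDD matrix $A$ of order $n$, in its given ordering, has a factor $\widehat L$ within its Cholesky pattern with $t$-bit off-diagonal entries, an arbitrary diagonal, and $\kappa(\widehat L^{-1}A\widehat L^{-T})\le K$. Then*

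$$
t_K(n)=\tfrac12\log_2\log_2n+O_K(1).
$$

*If each entry may have its own precision, the worst-case optimal average number of significand bits per off-diagonal position of the pattern is $\Theta_K(\log\log n)$.*

*Proof.* Choose $\eta\in(0,1)$ with $(1+\eta)^2/(1-\eta)^2=K$. Apply Theorem 3.1 to the complete factor with $p=1$, $\varepsilon=0$, and $t=\lceil\log_2(32\sqrt{\log_2(2n+1)}/\eta)\rceil$. This gives both upper bounds.

For the lower bounds, take the largest $t$ allowed in Theorem 4.1. At least $n/(1152K)$ entries then need more than $t$ bits, and the pattern has at most $3n$ off-diagonal positions. $\square$

### 4.2. Worst-case rounding errors

Under the sole assumption $|\delta_{ik}|\le\tau$, the logarithm in Theorem 2.3 cannot be reduced, even for the standard model problem.

**Theorem 4.3.** *There is a constant $c>0$ such that the following holds for all sufficiently large $r$. Let $L$ be the Cholesky factor of the five-point Dirichlet Laplacian $A$ on an $8r\times8r$ grid, ordered row by row, and let $n=64r^2$. For every $0<\tau\le1$, there are relative errors $|\delta_{ik}|\le\tau$ for which the compensated factor satisfies $\|L^{-1}\widehat L-I\|\ge c\,\tau\ln n$.*

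*Proof.* Let $m=8r$ and $x_{(a,b)}=\min(a,b,m+1-a,m+1-b)$, where $b$ is the row index. Neighboring values differ by at most one, so $\|L^Tx\|^2=x^TAx\le2m(m+1)$. Choose $\delta_{ik}=\tau\operatorname{sign}w_{ik}(x)$. By (2.1), it suffices to show that $\sum_i|w_{ik}|$ is at least a constant multiple of $\ln r$ for the $2r^2$ points $k=(a,b)$ with $r<a\le2r$ and $3r<b\le5r$.

Fix such a $k$. For $i=(a+j,b)$ with $1\le j<r$, we have $|w_{ik}|=j|\ell_{ik}|$. With $E=\{1,\dots,k-1\}$, the Schur complement formula reads

$$
\ell_{kk}|\ell_{ik}|=|a_{ik}|+|A_{k,E}|\,A_{E,E}^{-1}\,|A_{E,i}|.
$$

The entries of $A_{E,E}^{-1}|A_{E,i}|$ are the probabilities that simple random walk, started in $E$, first leaves $E$ at $i$. The set $E$ contains the box $\{(a',b'):|a'-a|<r,\ 0<b-b'<r\}$. Hence $\ell_{kk}|\ell_{ik}|\ge H_r(j)$, the probability that a walk from $(a,b-1)$ first leaves this box at $i$.

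Let $H(j)\ge H_r(j)$ be the corresponding probability for the half-plane $b'<b$. It satisfies $H(j)\sim1/(\pi j^2)$ as $j\to\infty$ [11, section 8.1].

With $d=b-b'$, the function $((a'-a)^2-d^2+2rd)/r^2$ is discrete harmonic. It is nonnegative on the side $d=0$ of the box, at least $1$ on the other three sides, and less than $2/r$ at the starting point. The walk therefore exits through those three sides with probability at most $2/r$, so $\sum_{j=1}^{r-1}(H(j)-H_r(j))\le2/r$. Since $\ell_{kk}\le2$,

$$
\sum_i|w_{ik}|\ge\frac12\Big(\sum_{j=1}^{r-1}jH(j)-2\Big)=\Big(\frac1{2\pi}+o(1)\Big)\ln r.\qquad\square
$$

Theorem 4.3 concerns the error model. We do not claim that rounding to nearest produces these particular errors.

## 5. Conclusion

For SDD matrices, the precision needed to store a complete or incomplete Cholesky factor can be bounded independently of the condition number. It suffices to round after elimination and to compensate on the diagonal. Storage errors are then amplified by $O(\log n)$, or by $O(\sqrt{\log n})$ with high probability under stochastic rounding. For a prescribed ordering and factors within the Cholesky pattern, the optimal worst-case significand length is $\frac12\log_2\log_2n+O(1)$. The lower bound is asymptotic, while the deterministic upper bound has constants small enough to certify bfloat16 at practical sizes.

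Several questions remain. First, we do not know whether a suitable ordering always permits a bounded number of significand bits. Second, our proofs use symmetry and do not cover incomplete LU factors. Finally, we have run no numerical experiments, and it would be useful to know whether compensation also helps on SPD matrices that are not H-matrices.
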